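# On the Limits of Covariate Outlier Rejection in Bayesian Mixed Poisson Regression: Doubly Exponential Radii and an Iterated Logarithm Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pia and Vanhatalo (2026) showed that a mixed Poisson posterior collapses when one observation has a positive count and a covariate that tends to infinity. We determine how long the mixing distribution can delay this failure. We consider a fixed number $m$ of outliers in one covariate, added to $n$ i.i.d. observations with bounded covariates, under a Gaussian prior and standard moment and identifiability conditions. Let $D>0$ be the expected log-likelihood lost per observation by dropping that covariate. For every fixed mixing distribution, one outlier of size at most $\exp\exp\{(D+o(1))n\}$ collapses the posterior. For $m\ge2$, size $\exp\{(D+o(1))n/(m-1)\}$ suffices. One explicit mixing distribution attains all these bounds. We also find the thresholds of the Poisson, Negative Binomial, Rescaled Beta and log-$t$ models. When the count may be corrupted too, and $n\to\infty$ first, the best attainable worst-case displacement by one outlier of standardized leverage $L$ is asymptotic to $\sqrt{2\log\log L}$ posterior standard deviations. The attainable nondecreasing bounds on this displacement are exactly those that pass the Kolmogorov–Erdős integral test.

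**Keywords:** Count regression, robust Bayesian inference, high leverage points, law of the iterated logarithm.

## 1 Introduction

A single wrong record can outweigh a large sample. The classical Bayesian remedy is a heavy-tailed observation model, under which a sufficiently remote observation is ignored (Dawid, 1973; O'Hagan, 1979). This has been achieved for location-scale models (Desgagné, 2015), linear regression (Gagnon et al., 2020) and mixed Poisson regression (Hamura et al., 2025). In these regression results the targets diverge and the covariates stay fixed.

Pia and Vanhatalo (2026) let a covariate diverge instead. Under tail conditions on the mixing distribution, they proved that one such observation with a positive count drives the posterior of the corresponding coefficient to a point mass at zero (their Theorem 3.8). This led them to leave the mixed Poisson class and propose the two-component $x$-OR model. Their collapse theorem has no rate, so it gives the same verdict on the four mixed Poisson models they compare. Their simulations nevertheless show large differences between these models, and they point to the lack of a theory for finite outliers.

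In this work we find how large the covariate must be for the failure to occur, and how far the best mixing distribution can postpone it. We first prove a finite-sample form of the collapse theorem with no condition on the mixing distribution. We then construct a mixing distribution, the iterated Cauchy (IC), which shows that this bound has the right growth rate in large samples. Table 1 gives the resulting rejection radii. With one outlier they range from logarithmic to doubly exponential in the sample size.

**Table 1.** Rejection radius $R_n$ for $m$ outliers with fixed positive counts, under (A1) and (A2) below. Hyperparameters are fixed, and $\beta^*$ and $D$ are those of the model in each row.

| Model | $m=1$ | $m\ge2$ |
|---|---|---|
| Poisson | $R_n\sim\log n/(2\lvert\beta_1^*\rvert)$ | same |
| Negative Binomial | $R_n\asymp\sqrt n$ | same |
| Poisson-Rescaled Beta | $R_n\asymp\sqrt n$ | same |
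| Poisson-log-$t_k$ | $\log R_n\sim nD/k$ | $\log R_n\sim nD/(mk+m-1)$ |
| Poisson-IC | $\log\log R_n\sim nD$ | $\log R_n\sim nD/(m-1)$ |
| Any mixed Poisson | $R_n\le\exp\exp\{(D+o(1))n\}$ | $R_n\le\exp\{(D+o(1))n/(m-1)\}$ |

We next allow the count and the covariate to be corrupted together and ask how far the posterior median can be moved. For one outlier, in the large-sample limit, the answer is given by the integral test that describes the upper functions of a random walk (Erdős, 1942).

Two earlier ideas are related to ours. Mixing densities with iterated logarithms are the device by which Robbins (1970) and Robbins and Siegmund (1970) obtain iterated logarithm boundaries in sequential analysis; see Balsubramani (2026) for a recent treatment. Our constructions adapt that device, with leverage in the role of time. Mizera and Müller (1999) showed that the growth of the loss function governs the breakdown point of regression M-estimators in fixed designs. We know of no earlier rates for the collapse, and of no earlier integral test for the influence of an outlier.

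Section 2 introduces the models, Section 3 states the results, and Section 4 discusses them. All proofs are in the Appendix.

## 2 Mixed Poisson count regression

### 2.1 The model and the clean observations

Let $G$ be a probability distribution on $\mathbb R$, the law of the logarithm $\varepsilon=\log\eta$ of the multiplicative noise. Given $\beta\in\mathbb R^p$, the observations are independent, and a count with covariate vector $x$ has probability function $f(y\mid x^\top\beta)$, where
$$
f(y\mid z)=\int \operatorname{Pois}(y\mid e^{z+\varepsilon})\,G(d\varepsilon).
$$
Independent Gaussian latent terms of fixed variance can be absorbed into $G$. The prior density $\pi$ of $\beta$ is a nondegenerate Gaussian.

The clean observations $(Y_j,X_j)$, $j\le n$, need not follow the model. Our large-sample results use two assumptions.

- **(A1)** The clean observations are i.i.d., $X$ is bounded, $\mathrm EY^3<\infty$, and $\mathrm E[XX^\top 1\{Y\ge1\}]$ is positive definite.
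- **(A2)** The function $M(\beta)=\mathrm E\log f(Y\mid X^\top\beta)$ has a unique maximizer $\beta^*$, the matrix $J=-\nabla^2M(\beta^*)$ is positive definite, and $\beta_1^*\ne0$.

The first covariate is the one that will be corrupted. The evidence for it, per observation, is
$$
D=M(\beta^*)-\max_{\beta_1=0}M(\beta)>0 .
$$
Assumption (A2) holds for all models near the Poisson model, provided that the first covariate matters.

**Lemma 2.1.** *Assume (A1). The Poisson model satisfies (A2) if its maximizer has a nonzero first coordinate. In that case, for any real random variable $V$, the law of $\sigma V$ satisfies (A2) for all small $\sigma>0$, and $(\beta^*,J,D)$ tends to its Poisson value as $\sigma\to0$.*

### 2.2 Alternative mixed Poisson models

Pia and Vanhatalo (2026) compare four models.

- The Poisson model has $\eta=1$.
- The Negative Binomial model has $\eta\sim\operatorname{Gamma}(a_0,a_0)$.
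- The log-$t_k$ model takes $\varepsilon$ to be a scaled Student variable with $k$ degrees of freedom.
- The Rescaled Beta (RSB) model of Hamura et al. (2025) gives $\eta$ a density proportional to
$$
\{\log(1+\eta)\}^{a_0-1}(1+\eta)^{-1}\{1+\log(1+\eta)\}^{-a_0-b_0}.
$$

The constants $a_0,b_0,k>0$ are fixed. We add a fifth model.

**Definition 2.2.** The *Poisson-IC model* with scale $\sigma>0$ has $\varepsilon=\sigma\sinh(\sinh V)$, where $V$ is standard Cauchy.

Call a density $g$ *tame* if it is positive, even, continuously differentiable and nonincreasing on $[0,\infty)$, and if $|g'(r)|\le\alpha g(r)/(1+|r|)$ for some $\alpha$. Integrating this inequality gives
$$
g(r+v)\le(1+|v|)^\alpha g(r),\qquad g(r)\le s^\alpha g(sr)\qquad(r,v\in\mathbb R,\ s\ge1). \tag{1}
$$
Student densities are tame. If $V$ has a tame density $h$, then $\sigma\sinh V$ has the tame density
$$
g(r)=\frac{h(\operatorname{arsinh}(r/\sigma))}{\sqrt{\sigma^2+r^2}},\qquad\text{and}\quad g(r)\asymp\frac{h(\log r)}{r}\quad\text{for }r\ge1. \tag{2}
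$$
Thus the IC density is tame, with tails of order $1/\{r\log r\,(\log\log r)^2\}$. Every model with a tame density rejects diverging counts at fixed covariates (Section A.2).

## 3 Mixed Poisson regression under large covariate outliers

### 3.1 Defining robustness to outliers of finite size

Fix $m\ge1$ and vectors $w_1,\dots,w_m\in\mathbb R^p$ with first coordinate zero. These hold the intact covariates, including any intercept. An *outlier set* $\mathcal O$ consists of observations
$$
(y_i,x_i),\qquad x_i=w_i+t_ie_1,\qquad i=1,\dots,m,
$$
and its *size* is $\max_i|t_i|$. Let $P_n$ be the posterior given the clean data, and $P_n^{\mathcal O}$ the posterior after adding $\mathcal O$. Our first criterion uses the divergence with which Pia and Vanhatalo measure influence in their experiments.

**Definition 3.1 (Rejection radius).** For fixed counts $y_1,\dots,y_m$, let
$$
\Delta_n(T)=\sup_{\max|t_i|\le T}\operatorname{KL}(P_n\,\|\,P_n^{\mathcal O}),\qquad R_n=\inf\{T:\Delta_n(T)\ge1\}.
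$$

The second criterion lets the counts vary too. Let $\hat\beta_n$ maximize the clean likelihood, and put
$$
s_n=\{(J^{-1})_{11}/n\}^{1/2},\qquad U=(\beta_1-\hat\beta_{n,1})/s_n .
$$
Under $P_n$, the variable $U$ is asymptotically standard normal. We call $|t_i|s_n$ the *standardized leverage* of outlier $i$.

**Definition 3.2 (Displacement).** For $L\ge1$, let
$$
B_m(L)=\limsup_{n\to\infty}\ \sup_{\mathcal O}\ \bigl|\text{median of }U\text{ under }P_n^{\mathcal O}\bigr|,
$$
where the supremum is over all counts $y_i\in\mathbb N_0$ and all $|t_i|\le L/s_n$.

Both criteria turn out to be governed by the function
$$
H_m(L)=\int_1^L s^{m-2}\,ds=\begin{cases}\log L,&m=1,\\ (L^{m-1}-1)/(m-1),&m\ge2.\end{cases}
$$

### 3.2 Non-robustness of mixed Poisson models in finite samples

Write the log rate of outlier $i$ as $t_i\beta_1+W_i$, where $W_i=w_i^\top\beta+\varepsilon_i$. Let $P$ be the joint law of $(\beta_1,W_1,\dots,W_m)$ given the clean data. The next theorem holds for any such law that does not depend on the $t_i$. It therefore also covers dependent latent fields and priors on $G$, and it uses neither (A1) nor (A2).

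**Theorem 3.3.** *Let $b\in\mathbb R$ and $\delta,\rho,K>0$ satisfy*
$$
P\bigl(|\beta_1-b|\le h,\ \max_i|W_i|\le K\bigr)\ge\rho h\qquad\text{for all }0<h\le\delta. \tag{3}
$$
*For every $T>1/\delta$ there is an outlier set of size at most $T$, with positive counts, such that*
$$
P^{\mathcal O}(|\beta_1-b|>\delta)\le\frac{C^m}{\rho\,\delta\,H_m(\delta T)} .
$$
*If $b\ne0$, the constant $C$ depends only on $K$. If $b=0$, the counts can be any prescribed positive integers, and $C$ depends only on them and on $K$.*

To see why a logarithm appears, take $m=1$ and $b=0$. Values of $\beta_1$ within $1/t$ of zero explain the outlier, and they receive weight of order $\rho/t$. The weight of the values far from zero is integrable in $t$, because $\int f(y\mid z)\,dz=1/y$ for every $G$. Since $1/t$ is not integrable, the values near zero must win at some $t$. This is forced only once $\rho\log T$ is large.

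### 3.3 The largest possible rejection radius

**Theorem 3.4.** *Assume (A1) and (A2), and fix $m$, positive counts $y_1,\dots,y_m$ and $\gamma\in(0,D)$. The following hold almost surely.*

1. *For any $G$, if $H_m(T_n)\ge e^{(D+\gamma)n}$, there are outlier sets of size at most $T_n$ with $P_n^{\mathcal O}(|\beta_1|\le1/n)\to1$. In particular, $\Delta_n(T_n)\to\infty$.*
2. *For the Poisson-IC model, if $H_m(T_n)\le e^{(D-\gamma)n}$, then $\Delta_n(T_n)=O(1/n)$. This part also allows zero counts.*

This gives the last two rows of Table 1. Under the Poisson-IC model, an outlier of doubly exponential size below the threshold has influence $O(1/n)$, the same order as an ordinary observation. Above the threshold, some outlier removes the covariate from the model.

**Theorem 3.5.** *Assume (A1) and (A2), and fix $m$ and positive counts. Almost surely:*

1. *the Poisson model has $R_n\sim\log n/(2|\beta_1^*|)$;*
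2. *the Negative Binomial and RSB models have $R_n\asymp\sqrt n$;*
3. *the log-$t_k$ model has $\log R_n\sim nD/(mk+m-1)$.*

The RSB model gains nothing in order over the Negative Binomial model. A corrupted covariate can make the predicted rate far too large, and the left tail of $\varepsilon$ must then absorb the error. That tail is exponential in both models.

### 3.4 The smallest possible displacement

For a nondecreasing function $\psi:[1,\infty)\to[1,\infty)$, define the Kolmogorov–Erdős integral
$$
I(\psi)=\int_1^\infty\psi(L)\,e^{-\psi(L)^2/2}\,\frac{dL}{L}.
$$

**Theorem 3.6.** *Assume (A1).*

1. *If $I(\psi)=\infty$, then for every $G$ satisfying (A2), almost surely $B_1(L)>\psi(L)$ for arbitrarily large $L$.*
2. *If $I(\psi)<\infty$, there is a random variable $V$ with a tame density that has the following property. Whenever the law of $\varepsilon=\sigma\sinh V$ satisfies (A2), almost surely $B_1(L)\le\psi(L)$ for all large $L$.*

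If the Poisson model satisfies (A2), then every small $\sigma$ qualifies in part 2, by Lemma 2.1. In that case, for example, some mixed Poisson model satisfying (A2) has
$$
B_1(L)^2\le2\log\log L+c\log\log\log L\qquad\text{for all large }L
$$
if and only if $c>3$. To first order, one model is optimal for every $m$.

**Theorem 3.7.** *Assume (A1) and (A2), and fix $m$. For any $G$, almost surely*
$$
\liminf_{L\to\infty}\frac{B_m(L)}{\sqrt{2\log H_m(L)}}\ge1 .
$$
*The Poisson-IC model attains this bound:*
$$
B_1(L)\sim\sqrt{2\log\log L},\qquad B_m(L)\sim\sqrt{2(m-1)\log L}\quad(m\ge2).
$$
*The log-$t_k$ model has $B_m(L)\sim\sqrt{2(mk+m-1)\log L}$.*

## 4 Discussion and conclusion

The collapse found by Pia and Vanhatalo (2026) occurs for every mixing distribution. Under (A1) and (A2), one outlier of doubly exponential size always produces it, and no smaller order is valid for the whole class. Two outliers need only exponential size, so experiments with a single outlier can greatly overstate the protection that a model gives.

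The results also quantify the resemblance to Lindley's paradox noted by those authors. By Lemma A.1 and the Savage–Dickey identity (Dickey, 1971), the Bayes factor against $\beta_1=0$ is $e^{nD+o(n)}$. Up to factors $e^{o(n)}$, this Bayes factor bounds the *logarithm* of the radius for one outlier, and the radius itself for two.

The $x$-OR likelihood $(1-\theta)f(y\mid x^\top\beta)+\theta f(y\mid0)$, with $\theta$ fixed, does reject a diverging covariate with a fixed positive count. The zero-count case of Theorem 3.11 of Pia and Vanhatalo does not hold as stated. As $t\to+\infty$, that likelihood tends almost everywhere to $\theta f(0\mid0)+(1-\theta)1\{\beta_1<0\}$, which depends on $\beta$. Also, Theorem 3.3 extends to the $x$-OR model whenever $|b|\ge\delta$ (Section A.3), so that model remains exposed when count and covariate are corrupted together.

Our large-sample results concern fixed $m$, one corrupted covariate and fixed hyperparameters. Optimality is relative to each model's own $D$ and $s_n$. On Poisson data, the Poisson-IC value of $\beta^*$ tends to the true coefficient as $\sigma\to0$ but need not equal it for fixed $\sigma$. We have not studied the choice of $\sigma$ in finite samples.

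## Appendix

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$, $L$ or the $t_i$. We write $\mathrm E_n$ and $p_n$ for the expectation and density of $P_n$, and $\phi$ for the standard normal density. Under (A2) we take $\beta_1^*>0$, changing the sign of the first covariate if necessary. All large-sample arguments take place on the probability-one event of Lemma A.1.

### A.1 The clean posterior

The next lemma is the usual Laplace approximation for a possibly misspecified model. We verify it for arbitrary $G$.

**Lemma A.1.** *Under (A1) and (A2), $M$ is twice continuously differentiable and tends to $-\infty$ at infinity. Almost surely, $\hat\beta_n\to\beta^*$ and the following hold.*

*(a) $n^{-1}\log p_n\to M-M(\beta^*)$ locally uniformly. If $F$ is closed and $d<M(\beta^*)-\sup_FM$, then $p_n\le e^{-nd}\pi$ on $F$ for large $n$.*

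*(b) The posterior density of $u=\sqrt n(\beta-\hat\beta_n)$ converges locally uniformly to that of $N(0,J^{-1})$, and $\limsup_n\mathrm E_ne^{s\|u\|}<\infty$ for some $s>0$.*

*Proof.* Restricting $\varepsilon$ to a bounded set of $G$-mass at least $1/2$ gives, for bounded $z$,
$$
0\le-\log f(y\mid z)\le\kappa_y:=C(1+y)\log(2+y).
$$
Put $\lambda=e^{z+\varepsilon}$. The first two $z$-derivatives of $\log f(y\mid z)$ are $y-\mathrm E(\lambda\mid y,z)$ and $\operatorname{Var}(\lambda\mid y,z)-\mathrm E(\lambda\mid y,z)$. Since $e^{\lambda/2}\operatorname{Pois}(y\mid\lambda)\le2^y$, we have $\mathrm E(e^{\lambda/2}\mid y,z)\le2^ye^{\kappa_y}$, and hence $\mathrm E(\lambda^2\mid y,z)\le C\kappa_y^2$. By (A1), $\mathrm E\kappa_Y^2<\infty$. If $\ell_n$ is the clean log-likelihood, the uniform law of large numbers now gives $\ell_n/n\to M$ on compact sets, together with two derivatives.

For some $y_0$, the matrix $\mathrm E[XX^\top1\{1\le Y\le y_0\}]$ is positive definite. Its empirical version converges and $X$ is bounded. So, for large $n$ and every unit vector $v$, at least $cn$ observations have $1\le Y_j\le y_0$ and $|v^\top X_j|\ge c$. Moreover $f\le1$, and $f(y\mid z)\to0$ as $|z|\to\infty$ for $y\ge1$. Hence $M$ and $\ell_n/n$ tend to $-\infty$ as $\|\beta\|\to\infty$, the latter uniformly in large $n$.

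It follows that $\hat\beta_n\to\beta^*$ and $\limsup_n\sup_F\ell_n/n\le\sup_FM$ for closed $F$. By Taylor's formula, $\ell_n(\beta)-\ell_n(\hat\beta_n)$ tends to $-u^\top Ju/2$ locally uniformly in $u$, and it is at most $-c\|u\|^2$ on a fixed ball around $\beta^*$. Outside that ball it is at most $-cn$. Dominated convergence gives the limit in (b) and
$$
\int e^{\ell_n(\beta)-\ell_n(\hat\beta_n)}\pi(\beta)\,d\beta\asymp n^{-p/2},
$$
from which (a) follows. The ball contributes $O(1)$ to $\mathrm E_ne^{s\|u\|}$. Since $\pi$ is Gaussian, its complement contributes at most $C\exp(-cn+Cs\sqrt n+Cs^2n)$, which vanishes for small $s$. $\square$

*Proof of Lemma 2.1.* The envelope $\kappa_y$ and the decay of $M$ at infinity use only (A1), and they are uniform over any tight family of distributions $G$. Let $M_\sigma$ correspond to the law of $\sigma V$, for $0\le\sigma\le1$. All maximizers of $M_\sigma$, over $\mathbb R^p$ or over $\{\beta_1=0\}$, therefore lie in one closed ball. By dominated convergence, $M_\sigma\to M_0$ uniformly on this ball, with two derivatives. The Hessian $\nabla^2M_0=-\mathrm E[XX^\top e^{X^\top\beta}]$ is negative definite. So the Hessian of $M_\sigma$ is negative definite on the ball for small $\sigma$, and all the assertions follow. $\square$

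### A.2 Likelihoods with a tame mixing density

**Lemma A.2.** *Let $G$ have a tame density $g$. Uniformly in $y\ge1$ and $z\in\mathbb R$,*
$$
yf(y\mid z)\asymp g(z-\log y),\qquad|\partial_z\log f(y\mid z)|\le\frac{C}{1+|z-\log y|}.
$$
*Moreover, $f(0\mid z)=\int_0^\infty f(1\mid z+v)\,dv$ and $|\partial_z\log f(0\mid z)|\le C/(1+|z|)$.*

*Proof.* Let $\Gamma_y\sim\operatorname{Gamma}(y,1)$. The density of $\log\Gamma_y$ at $s$ is $y\operatorname{Pois}(y\mid e^s)$. So, for any density $g$,
$$
yf(y\mid z)=\mathrm E\,g(\log\Gamma_y-z). \tag{4}
$$
Put $V_y=\log(\Gamma_y/y)$. We have $\mathrm Ee^{V_y}=1$, and $\mathrm Ee^{-V_y/2}=\sqrt y\,\Gamma(y-\frac12)/\Gamma(y)$ is bounded. Thus each moment of $|V_y|$ is bounded uniformly in $y$. With $r=\log y-z$, (1) gives
$$
(1+|V_y|)^{-\alpha}\le\frac{g(r+V_y)}{g(r)}\le(1+|V_y|)^\alpha,\qquad
\frac{|g'(r+V_y)|}{g(r)}\le\frac{\alpha(1+|V_y|)^{\alpha+1}}{1+|r|}.
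$$
Taking expectations proves the claims for $y\ge1$.

The integral formula follows from $\partial_zf(0\mid z)=-f(1\mid z)$ and $f(0\mid\infty)=0$. For $z\ge0$ it yields $f(0\mid z)\ge c(1+z)g(z)$. For $z<0$ we have $f(0\mid z)\ge f(0\mid0)$, and $g(z)\le C/(1+|z|)$ by monotonicity. These give the last bound. $\square$

In particular, $f(y\mid z)/f(y\mid0)\to1$ as $y\to\infty$, and the ratio is at most $C(1+|z|)^\alpha$. Dominated convergence then gives the rejection of diverging counts mentioned in Section 2.2.

For tame $g$ and $T\ge1$, define
$$
\Psi_m(T)=\max_{1\le t\le T}\frac1{t\,g(t)^m}.
$$
As $T\to\infty$,
$$
\log\Psi_m(T)\sim\log H_m(T)\quad\text{(IC)},\qquad \Psi_m(T)\asymp T^{mk+m-1}\quad\text{(log-}t_k). \tag{5}
$$

### A.3 Proof of Theorem 3.3

By changing signs we may take $b\ge0$. For $t\ge0$ put $\mu=e^{tb}\ge1$. We first choose a set $S_t$ of positive counts such that $q_t(r)=\Pr\{\operatorname{Pois}(\mu e^r)\in S_t\}$ satisfies
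$$
q_t(r)\le C_1e^{-|r|}\quad(r\in\mathbb R),\qquad q_t(r)\ge c_1\quad(|r|\le K+1). \tag{6}
$$
If $b=0$, the set containing only the prescribed count of the outlier in question will do.

If $b>0$, take $S_t=\{y:\mu/N\le y\le N\mu\}$. Let $Y$ be Poisson with mean $\lambda=\mu e^r$. Markov's inequality gives $q_t(r)\le Ne^r$. Since $\mathrm E(1+Y)^{-1}\le1/\lambda$, it also gives $q_t(r)\le(N+1)e^{-r}$. For $|r|\le K+1$, the Paley–Zygmund inequality gives
$$
\Pr(Y\ge\lambda/2)\ge\frac{\lambda}{4(1+\lambda)}\ge2c_1,
$$
with $c_1$ depending only on $K$. Also $\Pr(Y>N\mu)\le e^{K+1}/N$. Thus $N=e^{K+1}\max(2,1/c_1)$ yields (6).

For $\mathbf t\in[0,T]^m$, draw the counts from the predictive distribution. Let $E_{\mathbf t}$ be the event that $y_i\in S_{t_i}$ for all $i$. Given $(\beta_1,W_1,\dots,W_m)$, it has probability $\prod_iq_{t_i}(t_i(\beta_1-b)+W_i)$. By (6) and Fubini's theorem,
$$
\int_{[0,T]^m}\Pr(E_{\mathbf t},\,|\beta_1-b|>\delta)\,d\mathbf t\le(2C_1/\delta)^m. \tag{7}
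$$
If $\tau=\max t_i\ge1/\delta$, then (3) with $h=1/\tau$ gives $\Pr(E_{\mathbf t})\ge c_1^m\rho/\tau$. Therefore
$$
\int_{[0,T]^m}\Pr(E_{\mathbf t})\,d\mathbf t\ge c_1^m\rho\int_{1/\delta}^Tm\tau^{m-2}\,d\tau=m\,c_1^m\rho\,\delta^{1-m}H_m(\delta T). \tag{8}
$$
The ratio of the left sides of (7) and (8) is a weighted average of $P^{\mathcal O}(|\beta_1-b|>\delta)$ over outlier sets with $y_i\in S_{t_i}$. At least one of these probabilities is no larger than the average. $\square$

**Two variants.** In the $x$-OR model, an observation from the second component has $r=\varepsilon_i-t_ib$. Its integral over $t_i$ is at most $2C_1/b$. So for $|b|\ge\delta$ inequality (7) still holds, and the theorem follows with $(1-\theta)^m\rho$ in place of $\rho$.

Next, consider a mixed Poisson model with tame $g$ under (A1) and (A2), and take all $t_i=T$. By (1), $\int e^{-|r+\varepsilon|}g(\varepsilon)\,d\varepsilon\le Cg(r)$. Hence
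$$
\Pr(E_{\mathbf t},\,|\beta_1-b|>\delta)\le Cg(\delta T)^m\,\mathrm E_n(1+\|\beta\|)^{m\alpha},
$$
and the expectation is bounded by Lemma A.1(b). Since $\Pr(E_{\mathbf t})\ge c_1^m\rho/T$, some outlier set of size $T$ satisfies
$$
P_n^{\mathcal O}(|\beta_1-b|>\delta)\le CT\,g(\delta T)^m/\rho . \tag{9}
$$

### A.4 Proofs of Theorems 3.4 and 3.5

Put $\Lambda(\beta)=\prod_if(y_i\mid x_i^\top\beta)/f(y_i\mid x_i^\top\hat\beta_n)$. We use
$$
\operatorname{KL}(P_n\|P_n^{\mathcal O})=\log\mathrm E_n\Lambda-\mathrm E_n\log\Lambda\le\mathrm E_n(\Lambda-1-\log\Lambda) \tag{10}
$$
and, for any event $E$, the data processing bound
$$
\operatorname{KL}(P_n\|P_n^{\mathcal O})\ge P_n(E)\log\{1/P_n^{\mathcal O}(E)\}-\log2. \tag{11}
$$

**Collapse.** By Lemma A.1(a), eventually $p_n\ge e^{-n(D+\gamma/2)}$ on a fixed cube centered at a maximizer of $M$ over $\{\beta_1=0\}$. So (3) holds with $b=0$, $\delta=1/n$, a fixed $K$ and $\rho=ce^{-n(D+\gamma/2)}$.

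If $H_m(T_n)\ge e^{(D+\gamma)n}$, then $\log H_m(T_n/n)\ge(D+\gamma)n-O(\log n)$. Theorem 3.3 gives outlier sets with $P_n^{\mathcal O}(|\beta_1|>1/n)\to0$. The same event has $P_n$-probability tending to one, so (11) proves Theorem 3.4(1). For the log-$t_k$ model, (9) gives the same conclusion when $T_n^{mk+m-1}=e^{(D+\gamma)n}$.

**Rejection.** We show that for tame $g$ and fixed positive counts,
$$
\Psi_m(T_n)\le e^{(D-\gamma)n}\quad\Longrightarrow\quad\Delta_n(T_n)=O(1/n). \tag{12}
$$
Let $\mathcal N$ be an open ball around $\beta^*$ on which $\beta_1\ge\beta_1^*/2$. On $\mathcal N$ we have $1+|x_i^\top\beta-\log y_i|\ge c(1+|t_i|)$. Lemma A.2 then gives $\|\nabla\log\Lambda\|\le C$, whatever the $t_i$. Thus $\mathcal N$ contributes at most $C\,\mathrm E_n\|\beta-\hat\beta_n\|^2=O(1/n)$ to the right side of (10).

By Lemma A.2 and (1), $f(y_i\mid x_i^\top\hat\beta_n)\asymp g(t_i)$. The same two results give, for all $\beta$,
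$$
-\log\Lambda\le C\log(2+\|\beta\|),\qquad
\Lambda\le C(1+\|\beta\|)^{m\alpha}\Bigl\{1+\sum_i\frac{g(t_i\beta_1)^m}{g(t_i)^m}\Bigr\}. \tag{13}
$$
Choose $\kappa\in(0,1)$ such that $\sup_{|\beta_1|\le\kappa}M<M(\beta^*)-D+\gamma/2$. Where $|\beta_1|>\kappa$, the sum in (13) is bounded. So, by Lemma A.1(a), the contribution of $-\log\Lambda$ on $\mathcal N^c$ is at most $Ce^{-cn}$, and so is that of $\Lambda$ on $\mathcal N^c\cap\{|\beta_1|>\kappa\}$.

On the slab $|\beta_1|\le\kappa$ we have $p_n\le e^{-n(D-\gamma/2)}\pi$. The integral of $(1+\|\beta\|)^{m\alpha}\pi(\beta)$ over $\beta_2,\dots,\beta_p$ is bounded in $\beta_1$. Furthermore,
$$
\int_{-\kappa}^{\kappa}\frac{g(t\beta_1)^m}{g(t)^m}\,d\beta_1\le
\begin{cases}C,&|t|\le1,\\ C/\{|t|\,g(t)^m\},&|t|>1.\end{cases}
$$
So the slab contributes at most $C\Psi_m(T_n)e^{-n(D-\gamma/2)}\le Ce^{-n\gamma/2}$. This proves (12). Since $\gamma$ is arbitrary, (5) gives Theorem 3.4(2) for positive counts and completes Theorem 3.5(3).

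Now allow zero counts in the IC model. The gradient bound on $\mathcal N$ still holds by Lemma A.2. That lemma also gives $f(0\mid z)\ge c/\log\log(20+|z|)$, and we have $\log\log(20+T_n)=O(n)$. So each zero-count factor of $\Lambda$ lies between $\{Cn(1+\|\beta\|)\}^{-1}$ and $Cn$. The exponentially small bounds outside $\mathcal N$ absorb these factors.

**Negative Binomial and RSB.** For any $G$ the score is
$$
\partial_z\log f(y\mid z)=y-(y+1)f(y+1\mid z)/f(y\mid z).
$$
We claim that in both models, for fixed $y\ge1$, it is bounded and tends to $-a_0$ as $z\to+\infty$. For the Negative Binomial model it equals $a_0(y-e^z)/(a_0+e^z)$.

For the RSB model, the density of $\eta$ is asymptotic to $c\eta^{a_0-1}$ at zero. Hence $f(y\mid z)\sim c\,\Gamma(y+a_0)e^{-a_0z}/y!$ as $z\to+\infty$, which gives the limit $-a_0$. The density $g$ of $\varepsilon$ is bounded and asymptotic to a multiple of $r^{-1-b_0}$ at $+\infty$. Since $\log\Gamma_y$ has exponentially small tails, (4) gives $yf(y\mid z)\sim g(-z)$ as $z\to-\infty$. So the score tends to zero there, and the claim follows by continuity.

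For outliers of size at most $\nu\sqrt n$, the claim gives $|\log\Lambda|\le C\nu\|u\|$ for large $n$. By (10), $\Delta_n(\nu\sqrt n)\le\mathrm E_ne^{C\nu\|u\|}-1$. By Lemma A.1(b) and Jensen's inequality, this is eventually less than one if $\nu$ is small.

Conversely, take all $t_i=\nu\sqrt n$. Then $\log\Lambda\to-ma_0\nu u_1$ locally uniformly in $u$. Fix compact sets $E\subset\{u_1\ge0\}$ and $E'\subset\{u_1\le-1\}$ of positive volume. For large $n$,
$$
P_n^{\mathcal O}(E)\le P_n^{\mathcal O}(E)/P_n^{\mathcal O}(E')\le Ce^{-ma_0\nu}.
$$
By (11), the divergence eventually exceeds one if $\nu$ is large. This proves Theorem 3.5(2).

**Poisson.** Put $\hat\lambda_i=e^{x_i^\top\hat\beta_n}$ and $d_i=x_i^\top u/\sqrt n$. Then
$$
\log\Lambda=\sum_i\{y_id_i-\hat\lambda_i(e^{d_i}-1)\}\le\sum_i(y_i-\hat\lambda_i)d_i .
$$
Suppose that $|t_i|\le\nu\log n$ with $0<\nu\beta_1^*<1/2$. Then $\hat\lambda_i\le n^{\nu\beta_1^*+o(1)}$ and $|d_i|\le C\|u\|\log n/\sqrt n$. So $\log\Lambda\le o(1)\|u\|$ and $|\log\Lambda|\le o(1)\|u\|e^{o(1)\|u\|}$, uniformly. The equality in (10) and Lemma A.1(b) give $\Delta_n(\nu\log n)\to0$.

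If instead all $t_i=\nu\log n$ with $\nu\beta_1^*>1/2$, the score is $-n^{\nu\beta_1^*+o(1)}$, locally uniformly in $u$. Each linear predictor is larger on $E$ than on $E'$ by at least $n^{-1/2}$ for large $n$. Hence $P_n^{\mathcal O}(E)/P_n^{\mathcal O}(E')\to0$, and (11) completes the proof. $\square$

### A.5 Proofs of Theorems 3.6 and 3.7

**Lemma A.3.** *Assume (A1) and (A2), and let $g$ be tame. For $L,v\ge1$, with the supremum over the outlier sets of Definition 3.2,*
$$
\limsup_n\sup_{\mathcal O}P_n^{\mathcal O}(|U|>v)\le C\int_v^\infty s^{m\alpha}\phi(s)\,ds+C\sup_{s\ge v}s\,\phi(s)\,\Psi_m(Ls),
$$
*where $C$ does not depend on $L$ or $v$.*

*Proof.* By Lemma A.2, the likelihood of a positive count is within constant factors of a multiple of $g(x_i^\top\beta-a)$, for some $a$. The likelihood of a zero count is within constant factors of an integral of such functions over $a$. A ratio of integrals is at most the supremum of the ratios of the integrands. So it suffices to bound
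$$
\frac{\mathrm E_n[Q;\,|U|>v]}{\mathrm E_nQ},\qquad Q=\prod_i\frac{g(L_iU-a_i+\xi_i)}{g(|a_i|+L_i)},
$$
uniformly over $a_i\in\mathbb R$ and $0\le L_i\le L$. Here $\xi_i=\pm w_i^\top u/\sqrt n$, and we have used that $g$ is even.

Restricting to $|U|\le1$ and $\max|\xi_i|\le1$ shows that $\mathrm E_nQ\ge c$ for large $n$. For fixed $L$, (1) gives $Q\le C_L(1+\|u\|)^{m\alpha}$. By Lemma A.1(b), the region $\|u\|>R$ therefore contributes arbitrarily little when $R$ is large. On $\|u\|\le R$, the density of $u$ converges uniformly and $\xi_i\to0$ uniformly. It remains to bound
$$
\int_{|s|>v}\phi(s)\prod_ir_i(s)\,ds\le\sum_i\int_{|s|>v}\phi(s)\,r_i(s)^m\,ds,\qquad r_i(s)=\frac{g(L_is-a_i)}{g(|a_i|+L_i)} .
$$
For $|s|\ge1$, (1) gives three cases.

- If $L_i\le1$, then $r_i(s)\le(3|s|)^\alpha$.
- If $L_i>1$ and $|a_i|\ge2L_i|s|$, then $|a_i|+L_i\le3|L_is-a_i|$, so $r_i(s)\le3^\alpha$.
- Otherwise $|a_i|+L_i\le3L_i|s|$, so
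$$
r_i(s)^m\le C\,\frac{g(L_is-a_i)^m}{g(L_is)^m}\le C\,|s|\,\Psi_m(L|s|)\,L_i\,g(L_is-a_i)^m .
$$

The first two cases give the first term of the bound. The third gives the second term, because $\int L_i\,g(L_is-a_i)^m\,ds=\int g^m<\infty$. $\square$

*Proof of Theorem 3.7.* Fix $v>0$ and put $b=\hat\beta_{n,1}+s_nv$ and $\delta=s_n$. By Lemma A.1(b), condition (3) holds for large $n$ with $\rho\delta=c\,\phi(v+1)$, where $c$ and $K$ do not depend on $v$. Indeed, restrict $u_2,\dots,u_p$ to a compact set that has conditional Gaussian probability at least $1/2$ whenever $|U-v|\le1$. On that set, $w_i^\top\beta\to w_i^\top\beta^*$ uniformly.

Theorem 3.3 with $T=L/s_n$ gives outliers for which
$$
P_n^{\mathcal O}(|U-v|>1)\le\frac{C}{\phi(v+1)H_m(L)} .
$$
The right side is less than $1/2$ when $(v+1)^2=2\log H_m(L)-C'$, for a suitable constant $C'$. Hence $B_m(L)\ge\{2\log H_m(L)-C'\}^{1/2}-2$ for large $L$. For the log-$t_k$ model, (9) gives the same bound with $L^{mk+m-1}$ in place of $H_m(L)$.

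For the upper bounds, (1) gives $\Psi_m(Ls)\le s^{m\alpha}\Psi_m(L)$ for $s\ge1$. Take $v=(1+\gamma)\{2\log\Psi_m(L)\}^{1/2}$ with $\gamma>0$. The bound in Lemma A.3 then tends to zero as $L\to\infty$, so $B_m(L)\le v$ for large $L$. Now apply (5). $\square$

*Proof of Theorem 3.6(1).* Suppose that $B_1(L)\le\psi(L)$ for all $L\ge L_0$. We show that $I(\psi)<\infty$. Define the nondecreasing functions
$$
\psi_1=\psi+\frac1{2\psi},\qquad\chi=\psi+\frac1\psi .
$$
By Lemma A.1, $(U,W_1)$ converges in law to $(Z,W)$, where $Z$ is standard normal and independent of $W=w_1^\top\beta^*+\varepsilon$. Choose $K$ with $\Pr(|W|<K)\ge1/2$.

Fix $L\ge L_0$. Put $t=L/s_n$ and $b=\hat\beta_{n,1}+s_n\chi(L)$, which is positive for large $n$. Let $E$ be the predictive event $\{y\in S_t\}$ of Section A.3. Its conditional probability is $q_t(L(U-\chi)+W_1)$.

For large $n$, every count $y$ gives a posterior median of $U$ below $\psi_1$. Hence $\Pr(E)\le2\Pr(E,\,U\le\psi_1)$. By (6),
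$$
c_1\Pr\bigl(\chi-1/L<U<\chi,\ |W_1|<K\bigr)\le2C_1\,\mathrm E\bigl[e^{-|L(\chi-U)-W_1|};\,U\le\psi_1\bigr].
$$
Let $n\to\infty$, and use $\chi\ge2$ and $\phi(\chi)\ge e^{-3/2}\phi(\psi)$. This gives
$$
\frac{\phi(\psi(L))}{L}\le C\,\mathrm E\bigl[e^{-|F(L)-W|};\,Z\le\psi_1(L)\bigr],\qquad F(L)=L\{\chi(L)-Z\}. \tag{14}
$$

For fixed $Z$, the set $\mathcal L=\{L\ge L_0:\psi_1(L)\ge Z\}$ is a half-line or is empty. On $\mathcal L$,
$$
\chi-Z\ge\frac{\psi}{8(1+Z^2)} .
$$
Indeed, if $\psi\ge2|Z|$ then $\chi-Z\ge\psi/2$. Otherwise $\chi-Z\ge1/(2\psi)\ge\psi/(8Z^2)$. Moreover $F$ is increasing on $\mathcal L$, with $F'\ge\chi-Z$ almost everywhere. Therefore
$$
\int_{\mathcal L}\psi\,e^{-|F-W|}\,dL\le8(1+Z^2)\int_{\mathcal L}F'e^{-|F-W|}\,dL\le16(1+Z^2).
$$
Multiply (14) by $\psi(L)$ and integrate over $L\ge L_0$. The right side is at most $16C\,\mathrm E(1+Z^2)$, so $I(\psi)<\infty$. $\square$

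*Proof of Theorem 3.6(2).* Finiteness of $I(\psi)$ forces $\psi\to\infty$. Replacing $\psi(L)$ by $\min\{\psi(L),L\}$ keeps the integral finite, so assume $\psi(L)\le L$.

The function $a(r)=\psi(e^r)\phi(\psi(e^r))$ is nonincreasing and integrable on $[0,\infty)$. Hence $\sum_j2^ja(2^j)<\infty$. Choose positive $\omega_j\to\infty$ with $\sum_j2^j\omega_ja(2^j)<\infty$, and let $V$ have the density
$$
h(r)\propto\sum_{j\ge0}\frac{\omega_j\,a(2^j)}{1+4^{-j}r^2}.
$$
The logarithmic derivative of each term is at most $3/(1+|r|)$ in absolute value, so $h$ is tame with $\alpha=3$. For $2^j\le r<2^{j+1}$, the $j$th term is at least $\omega_ja(r)/5$. Thus $a(r)/h(r)\to0$ as $r\to\infty$.

Let $g$ be the density of $\sigma\sinh V$. By (2), it is tame and $\Psi_1(T)\asymp1/h(\log T)$. For $s\ge\psi=\psi(L)$ we have $\log(Ls)\le2\log L+\log(s/\psi)$. Applying (1) to $h$ gives
$$
\Psi_1(Ls)\le C\,(s/\psi)^3/h(\log L).
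$$
Since $s^4\phi(s)$ decreases for $s\ge2$, for large $L$ we obtain
$$
\sup_{s\ge\psi}s\,\phi(s)\,\Psi_1(Ls)\le C\,\frac{a(\log L)}{h(\log L)}\longrightarrow0 .
$$
So the bound in Lemma A.3, with $m=1$ and $v=\psi(L)$, is less than $1/2$ for all large $L$. For these $L$ we have $B_1(L)\le\psi(L)$. $\square$
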